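\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Tight Bounds for Uniformly Sampled Coresets\\ in Regularized Loss Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a uniform sample of $n$ points in $\R^d$ must be in order to be an
$\eps$-coreset for a regularized loss with regularization weight $\lambda=n/k$. Curtin, Im,
Moseley, Pruhs and Samadian proved that $O(dk\log k/\eps^2)$ points suffice. For the 2-norm
regularizer, the best bound proved since is the dimension-free $O(k^2/\eps^2)$. We show that
for logistic regression and SVM with this regularizer the answer, at failure probability
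$\delta$, is
\[
\Theta\Big(\frac{k}{\eps^2}\Big(\min\Big\{d,\sqrt{d\log(1+k^2/d)}\Big\}+\log\frac1\delta\Big)\Big).
\]
The upper bound extends to every convex loss that satisfies the scaling condition of Curtin
et al.\ with a standard regularizer. For $\lambda=\sqrt n$ it lowers the sample size from
$\tilde O(d\sqrt n)$ to $\tilde O(\sqrt{dn})$. Of the six standard pairs of a loss and a
regularizer, we determine the sample size up to absolute constants for five, and up to a factor
$\log\log k$ for the sixth. We also show that for the 2-norm, once $d$ is at least logarithmic
in $k/\eps$, no construction beats uniform sampling by more than polylogarithmic factors in the
worst case.
\end{abstract}

\section{Introduction}

An instance of regularized loss minimization (RLM) has points $x_1,\dots,x_n\in\R^d$ of maximum
2-norm $R$, with labels $y_i\in\{-1,1\}$. The cost of a hypothesis $\beta\in\R^d$ is
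\[
F(\beta)=\sum_{i=1}^n \ell(-y_i\beta\cdot x_i)+\lambda\, r(R\beta),
\]
where the loss $\ell\ge0$ is nondecreasing and the regularizer $r$ is nonnegative. The standard
losses are logistic regression, $\ell(z)=\log(1+e^z)$, and the soft-margin support vector
machine (SVM), $\ell(z)=\max(0,1+z)$. The standard regularizers are the 1-norm, the 2-norm and
the 2-norm squared. We write $k=n/\lambda$, so the customary choice $\lambda=\sqrt n$ gives
$k=\sqrt n$.

A coreset is a weighted subset of the data on which every hypothesis has nearly its true cost.
Uniform sampling is an attractive way to obtain one, because it remains easy when the data is
streamed, distributed, or stored in unjoined relational tables. The main theorem of Curtin et
al.~\cite{CIMPS} says that, under a scaling condition on $\ell$ and $r$, a uniform sample of size
$O(k\eps^{-2}(d\log k+\log\frac1\delta))$ is an $\eps$-coreset with probability $1-\delta$.
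We ask for the true dependence on $d$, $k$, $\eps$ and $\delta$ together.

\medskip\noindent\textbf{Our Results:}
The six standard problems fall into three groups:
\begin{description}
\item[(A)] either loss with the 2-norm, and SVM with the 2-norm squared;
\item[(B)] either loss with the 1-norm;
\item[(C)] logistic regression with the 2-norm squared.
\end{description}
In Section~\ref{sec:ub} we replace the term $d\log k$, in groups (A) and (B) respectively, by
\[
\Lambda_2(d,k)=\min\Big\{d,\sqrt{d\log(1+k^2/d)}\Big\},\qquad
\Lambda_1(d,k)=\sqrt{\log k\cdot\log\Big(1+\frac{\min\{d,k\}}{\log k}\Big)}.
\]
Note that $\Lambda_2\le k$ and $\Lambda_1=O(\log k)$. The bound with $\Lambda_2$ holds for every
convex loss that meets the scaling condition with a standard regularizer. For $\lambda=\sqrt n$
and constant $\eps,\delta$ it is $O(\sqrt{dn\log(1+n/d)})$, which is $o(n)$ whenever $d=o(n)$.
In this setting the earlier bounds for group (A) give no compression once $d\ge\sqrt n$.

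In Section~\ref{sec:lbuniform} we show that the bounds for (A) and (B) are tight up to absolute
constants in all four parameters. For (C) our bounds are tight when $d=O(\log k)$, and otherwise
leave a gap of at most $O(\log\log k)$. Table~\ref{tab} gives a summary. In
Section~\ref{sec:lbgeneral} we show that in group (A), for $d\ge C\log(k/\eps)$, some instances
have no coreset at all with fewer than $\tilde\Omega(k\min\{\sqrt d,k\}/\eps^2)$ points.

\begin{table}[h]
\centering\small
\begin{tabular}{llll}
\toprule
 & Earlier upper bound \cite{CIMPS,AP,AMOP} & Lower bound of \cite{AMOP} & This paper\\
\midrule
(A) & $\min\{dk\log k,\ k^2\}$ & $k^2$ & $\Theta(k\Lambda_2)$\\
(B) & $\min\{dk\log k,\ \tilde k\}$ & $k\log k$ & $\Theta(k\Lambda_1)$\\
(C) & $\min\{dk\sqrt{\log k},\ \tilde k\}$ & $k/\log k$ & $O(k\min\{d/\log k,\ \log\log k\})$\\
 & & & $\Omega(k\min\{d/\log k,\ 1\})$\\
\bottomrule
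\end{tabular}
\caption{Uniform sample sizes for small constant $\eps$ and $\delta$, where
$\tilde k=k\log^3k\log\log k$. The lower bounds of \cite{AMOP} place no restriction on $d$.}
\label{tab}
\end{table}

Here is the intuition for the square root. If a hypothesis of constant norm has average loss
$1/k$, then only a $1/(kt)$ fraction of the points can have loss $t$. To determine the losses to
accuracy $t$ takes about $\min\{d,t^{-2}\}$ bits. So scale $t$ calls for about
$kt\min\{d,t^{-2}\}\le k\sqrt d$ samples. The sensitivity method instead multiplies the largest
loss by the largest dimension, although these belong to different scales.

\medskip\noindent\textbf{Related Work on Coresets:}
The closest work after \cite{CIMPS} is by Alishahi, Munteanu, Omlor and Phillips~\cite{AMOP}, who
study bounds that do not depend on $d$. Improving the $O(k^3/\eps^2)$ bound of Alishahi and
Phillips~\cite{AP}, they obtain $O(k^2\eps^{-2}\log\frac1\delta)$ in group (A), bounds nearly
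linear in $k$ in groups (B) and (C), and the sampling lower bounds in Table~\ref{tab}. They also
treat nonconvex Lipschitz losses and unbounded data, which we do not. For arbitrary coresets,
\cite{CIMPS} proved a lower bound of roughly $k^{1/5}$, which Mai, Musco and Rao~\cite{MMR}
raised to nearly linear in $k$. Without regularization, small coresets need not
exist~\cite{MSSW}.

Our upper bounds use the PAC-Bayesian method~\cite{McA,Cat}. Perturbing a linear classifier by
Gaussian noise is an idea of Langford and Shawe-Taylor~\cite{LS}. PAC-Bayesian bounds were
combined with chaining in \cite{AB,CSDD}, and chains of noisy copies of a hypothesis appear in
\cite{ZTL}. Our contribution to this method is a shifted chain whose increments have total
absolute value controlled by the loss itself. This gives relative error without paying for the
number of scales. The spectral argument in Section~\ref{sec:lbgeneral} follows the approach of
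the lower bounds for zonotopes and subspace sketches~\cite{BLM,LWW}.

\section{Preliminaries}

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ refer to absolute positive constants.
We write $z_+=\max(z,0)$, $B_p^D$ for the unit $p$-norm ball of $\R^D$, and $G$ for a standard
normal variable. We use the bound $\E(sG-t)_+\le se^{-t^2/(2s^2)}$ for $s,t>0$. Throughout,
$0<\eps<1$ and $u=\log(1/\delta)\ge1$.

Replace $x_i$ by $-y_ix_i/R$, replace $\beta$ by $R\beta$, and divide $F$ by $n$. The data becomes
a finitely supported distribution $P$ on $B_2^d$, and the objective becomes
\[
f(\beta)=P\ell(\beta\cdot x)+r(\beta)/k ,
\]
where $Ph$ denotes the integral of $h$. As in \cite{CIMPS}, a nonnegative measure $U$ on the data
points is an \emph{$\eps$-coreset} if
$|(U-P)(\ell(\beta\cdot x)+r(\beta)/k)|\le\eps f(\beta)$ for all $\beta$. Its size is the size of
its support. A \emph{uniform sample} of size $m$ is the empirical distribution $P_m$ of $m$
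independent draws from $P$; in the original units each draw has weight $n/m$. Put $\Delta=P_m-P$.
Then $P_m$ is an $\eps$-coreset exactly when $|\Delta\ell(\beta\cdot x)|\le\eps f(\beta)$ for all
$\beta$. In upper bounds it is enough to reach error $O(\eps)$ with failure probability
$O(e^{-u})$, and then adjust constants.

The \emph{$(\sigma,\tau)$-scaling condition} of \cite{CIMPS} requires that $\ell(-\sigma)>0$ and
that $r(\beta)\ge\tau\ell(\norm\beta_2)$ whenever $\norm\beta_2\ge\sigma$.

The following is a standard PAC-Bayesian inequality.

\begin{lemma}\label{lem:pb}
Fix a distribution $\pi$ on parameters $\omega$, a measurable function $h(\omega,x)$ with
$|h|\le a$, and $\eta\in(0,1]$. With probability at least $1-2e^{-u}$, every distribution $\rho$
on $\omega$ satisfies
\[
|\Delta\,\E_\rho h|\le\eta\,P\,\E_\rho|h|+\frac{a(\KL(\rho\|\pi)+u)}{\eta m}.
\]
\end{lemma}
\begin{proof}
Fix a sign and let $Z(\omega)=\frac{\eta m}{a}(\pm\Delta h-\eta P|h|)$. Since $e^y\le1+y+y^2$ for
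$|y|\le1$ and $h^2\le a|h|$, we have $\E e^{Z(\omega)}\le1$ for each $\omega$. By Markov's
inequality, $\int e^Zd\pi\le e^u$ with probability at least $1-e^{-u}$. Conclude with the
Donsker--Varadhan inequality $\E_\rho Z\le\KL(\rho\|\pi)+\log\int e^Zd\pi$.
\end{proof}

Taking $\pi$ uniform and $\rho$ a point mass gives the bound for all of $N$ given functions, with
$\log N$ in place of the divergence. We also use three textbook facts \cite{BLMa,VW}.
\begin{description}
\item[Concentration (Talagrand).] If all $h$ in a class satisfy $|h|\le a$ and $Ph^2\le V$, then
with probability at least $1-e^{-u}$,
$\sup|\Delta h|\lesssim\E\sup|\Delta h|+\sqrt{Vu/m}+au/m$.
\item[Contraction.] If $\phi$ is $L$-Lipschitz on $[-B,B]$, then
$\E\sup_{\norm\beta_2\le B}|\Delta\phi(\beta\cdot x)|\lesssim LB/\sqrt m$.
\item[Convex hulls {\cite[Theorem 2.6.9]{VW}}.] Suppose a class of functions bounded by 1 has
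$L_2(Q)$ covering numbers at most $3t^{-2}$ at all radii $t<1$, for a distribution $Q$. Then the
covering numbers of its convex hull have logarithm $O(1/t)$.
\end{description}

\section{Upper Bound for Uniform Sampling}\label{sec:ub}

\begin{theorem}\label{thm:general}
Let $\ell$ be convex, let $\ell$ and $r$ satisfy the $(\sigma,\tau)$-scaling condition, and
suppose $r(2\beta)\le Kr(\beta)$ for all $\beta$. Put
$S=Kk/\tau+\ell(\sigma)/\ell(-\sigma)+2$. A uniform sample of size
$m\ge CS\eps^{-2}(\Lambda_2(d,S)+\log\frac1\delta)$ is an $\eps$-coreset with probability at least
$1-\delta$.
\end{theorem}

The standard regularizers all have $K\le4$. Convexity cannot simply be dropped, as we show at the
end of Section~\ref{sec:lbuniform}.

\begin{theorem}\label{thm:ub}
Let $k\ge16$. A uniform sample of size $m$ is an $\eps$-coreset with probability at least
$1-\delta$ if
\[
m\ge\frac{Ck}{\eps^2}\cdot
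\begin{cases}
\Lambda_2(d,k)+\log\frac1\delta&\text{in group (A)},\\
\Lambda_1(d,k)+\log\frac1\delta&\text{in group (B)},\\
\big(\min\{d,\ \log k\log\log k\}+\log\frac1\delta\big)/\log k&\text{in group (C)}.
\end{cases}
\]
\end{theorem}

Both theorems rest on a statement about the functions $(w\cdot v)_+$, which we call \emph{ramps}.
In it, $k$ is a free parameter.

\begin{theorem}\label{thm:ramp}
Let $p\in\{1,2\}$ and $k\ge3$, and let $P$ be a finitely supported distribution of a vector
$v\in B_2^D$. If $m\ge Ck\eps^{-2}(\Lambda_p(D,k)+u)$, then with probability at least $1-e^{-u}$,
\[
|\Delta(w\cdot v)_+|\le\eps\big(P(w\cdot v)_++1/k\big)\qquad\text{for all }w\in B_p^D .
\]
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:general} and~\ref{thm:ub}, given Theorem~\ref{thm:ramp}]
Apply Theorem~\ref{thm:ramp} to $v=(x,1)/\sqrt2$, with a parameter $S$ in place of $k$. The extra
coordinate changes $\Lambda_p$ by a constant factor. Fix $\beta\ne0$, let $B=\norm\beta_2$, and let
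$\ell'$ be the right derivative. As $\ell$ is convex and nondecreasing,
\[
\ell(z)=\ell(-B)+\int(z-b)_+\,d\nu(b)\qquad(|z|\le B)
\]
for a nonnegative measure $\nu$ on $[-B,B]$ of mass at most $\ell'(B)$. Moreover
$(\beta\cdot x-b)_+=2\sqrt2\norm\beta_p(w\cdot v)_+$ with
$w=(\beta,-b)/(2\norm\beta_p)\in B_p^{d+1}$. Integrating against $\nu$ gives
\[
|\Delta\ell(\beta\cdot x)|\le\eps\big(P\ell(\beta\cdot x)+3\norm\beta_p\,\ell'(B)/S\big).
\]
So it suffices to check that $\norm\beta_p\,\ell'(B)\lesssim Sf(\beta)$.

For Theorem~\ref{thm:general} take $p=2$ and note that $B\ell'(B)\le\ell(2B)$. If $2B\ge\sigma$,
then $\ell(2B)\le r(2\beta)/\tau\le(Kk/\tau)f(\beta)$. Otherwise $\ell(2B)\le\ell(\sigma)$ and
$f(\beta)\ge\ell(-\sigma)$.

For Theorem~\ref{thm:ub} we have $\ell'\le1$. When $r$ is the $p$-norm, $S=k$ works. It also works
for SVM with the 2-norm squared, because $f(\beta)\ge1/2$ if $B\le1/2$, and $B\le2B^2$ otherwise.
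In group (C),
\begin{equation}\label{eq:logistic}
f(\beta)\gtrsim\max\{\norm\beta_2,\log k\}^2/k .
\end{equation}
Indeed, the regularizer gives this if $B\ge\frac12\log k$, and otherwise
$f(\beta)\ge\ell(-B)\ge k^{-1/2}/2$. So $S=k/\log k$ works, and $\Lambda_2\le d$ gives the first
term of the minimum. The second term is Lemma~\ref{lem:logistic} below.
\end{proof}

\subsection{A Shifted Chain}

Adding one coordinate to $v$, on which $w$ is zero, we may assume that $\norm v_2=1$. Let
$W\subseteq B_2^D$ and $t_j=2^{-j}$ for $j\ge0$. Let $\mathcal N_j\subset\R^D$ be a smallest set
that has a point within Euclidean distance $t_j$ of each $w\in W$, with $\mathcal N_0=\{0\}$, and
put $H_j=\log|\mathcal N_j|$. The chain follows these nets down to a level $J$ and uses Gaussian
noise below it.

\begin{lemma}\label{lem:chain}
Fix $J\in\{0,1,\dots,\infty\}$, distributions $\pi_j$ on $\R^D$, and nonincreasing numbers $s_j$
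with $0<s_j\le t_j/(4\sqrt{\log(e+kt_j)})$. Put
\[
\Gamma=\sum_{j\le J}t_jH_j+\sup_{w\in W}\sum_{j\ge J}t_j\,\KL\big(N(w,s_j^2I)\,\|\,\pi_j\big),
\]
where the second sum is empty if $J=\infty$. If $m\ge k\eps^{-2}(\Gamma+u)$, then with probability
$1-O(e^{-u})$ every $w\in W$ satisfies $|\Delta(w\cdot v)_+|\lesssim\eps(P(w\cdot v)_++1/k)$.
\end{lemma}

\begin{proof}
Write $z=w\cdot v$. Choose $w_j\in\mathcal N_j$ within $t_j$ of $w$, and let
$g_j=(w_j\cdot v-3t_j)_+$. Then $g_0=0$ and
\[
(z-4t_j)_+\le g_j\le(z-2t_j)_+=(z-4t_{j+1})_+ .
\]
Hence $g_j$ increases to $z_+$, and $0\le g_j-g_{j-1}\le6t_j$. As $w$ varies, this increment ranges
over at most $e^{2H_j}$ functions. Apply Lemma~\ref{lem:pb} at each level $1\le j\le J$, with
$\eta=\eps$ and with $u+j$ in place of $u$. The increments are nonnegative, so summing gives
\begin{equation}\label{eq:net}
|\Delta g_J|\lesssim\eps Pz_++\frac{\Gamma+u}{\eps m}.
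\end{equation}
If $J=\infty$, then $g_J=z_+$ and we are done.

Otherwise $z_+-g_J=\chi(z)$, where $\chi(y)=\min\{(y-g_J)_+,4t_J\}$. The function $\chi$ depends only
on $w_J$ and $v$. It is 1-Lipschitz, and $0\le\chi(y)\le y_+$. Put $\phi_{J-1}=0$ and
$\psi_J(y)=\chi(y-t_J)$, and define
\begin{align*}
\phi_j(y)&=\E\chi(y-t_j+s_jG)&&(j\ge J),\\
\psi_j(y)&=\chi(y-t_j)-\E\chi\Big(y-t_{j-1}+\sqrt{s_{j-1}^2-s_j^2}\,G\Big)&&(j>J).
\end{align*}
Then $|\psi_j|\le4t_j$ and $\E\psi_j(z+s_jG)=\phi_j(z)-\phi_{j-1}(z)$ for all $j\ge J$. Since
$\phi_j\to\chi$,
\begin{equation}\label{eq:tele}
\chi(z)=\sum_{j\ge J}\E\psi_j(z+s_jG).
\end{equation}
The purpose of the shifts by $t_j$ is the estimate
\begin{equation}\label{eq:abs}
\sum_{j\ge J}\E|\psi_j(z+s_jG)|\lesssim z_++1/k .
\end{equation}
To see it, note that the terms with $t_j\le2z$ add up to at most $16z_+$. Every other term is at
most $\phi_j(z)+\phi_{j-1}(z)$, and $z<t_j/2$ implies
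\[
\phi_j(z)\le\E(s_jG-t_j/2)_+\le s_je^{-t_j^2/(8s_j^2)}\le t_j(e+kt_j)^{-2}.
\]
The same holds for $j-1$, and $\sum_jt_j(e+kt_j)^{-2}\lesssim1/k$. This proves \eqref{eq:abs}.

Now apply Lemma~\ref{lem:pb} at each level $j\ge J$, again with $\eta=\eps$ and $u+j$. The parameter
is $\omega=(w_J,w')\in\mathcal N_J\times\R^D$, the function is $h=\psi_j(w'\cdot v)$, and $\pi$ is
the product of the uniform distribution and $\pi_j$. For a given $w$, let $\rho$ fix $w_J$ and draw
$w'$ from $N(w,s_j^2I)$. As $\norm v_2=1$, the variable $w'\cdot v$ is distributed as $z+s_jG$. The
divergence is $H_J+\KL(N(w,s_j^2I)\|\pi_j)$, and $\sum_{j\ge J}t_jH_J=2t_JH_J$. So \eqref{eq:tele}
and \eqref{eq:abs} give
\[
|\Delta(z_+-g_J)|\lesssim\eps(Pz_++1/k)+\frac{\Gamma+u}{\eps m}.
\]
Add \eqref{eq:net} and use the bound on $m$. The failure probabilities sum to $O(e^{-u})$.
\end{proof}

\subsection{The 2-Norm}

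\begin{proof}[Proof of Theorem~\ref{thm:ramp} for $p=2$]
First let $D\le k^2$ and $W=B_2^D$. With $J=\infty$, the volume bound $H_j\le D\log(3/t_j)$ gives
$\Gamma\lesssim D$.

Alternatively take $J=0$, $s_j=t_j/(4\sqrt{\log(e+kt_j)})$ and $\pi_j=N(0,(s_j^2+1/D)I)$. For
$\norm w_2\le1$,
\[
\KL(N(w,s_j^2I)\|\pi_j)=\frac D2\log\Big(1+\frac1{Ds_j^2}\Big)
+\frac{Ds_j^2+\norm w_2^2}{2(s_j^2+1/D)}-\frac D2\le\frac D2\log\Big(1+\frac1{Ds_j^2}\Big).
\]
Let $Q=\log(e+k/\sqrt D)$ and $y_j=t_j\sqrt{D/Q}$. Then $e+kt_j\le e^Q\sqrt Q(1+y_j)$, so
$\log(e+kt_j)\le2Q(1+\sqrt{y_j})$. Therefore
\[
\Gamma\le\sqrt{DQ}\sum_jy_j\log\Big(1+\frac{32(1+\sqrt{y_j})}{y_j^2}\Big)\lesssim\sqrt{DQ},
\]
because the $y_j$ form a geometric sequence and the summand is
$O(\min\{y_j^{1/2},y_j^{-1/2}\})$. Since $Q\asymp\log(1+k^2/D)$, the better of the two choices has
$\Gamma\lesssim\Lambda_2(D,k)$, and Lemma~\ref{lem:chain} applies.

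If $D>k^2$, then $\Lambda_2\asymp k$ and we use contraction, as in \cite{AMOP}. The function
$h=(w\cdot v)_+/(P(w\cdot v)_++1/k)$ is a ramp whose parameter has 2-norm at most $k$. Also
$0\le h\le k$ and $Ph^2\le k$. Contraction and concentration give
$\sup|\Delta h|\lesssim k/\sqrt m+\sqrt{ku/m}+ku/m\lesssim\eps$.
\end{proof}

\subsection{The 1-Norm}

\begin{lemma}\label{lem:l1}
Let $W=B_1^D$ and $q=\log k$. In Lemma~\ref{lem:chain} one can achieve
$\Gamma\lesssim\sqrt{q\log(1+D/q)}$.
\end{lemma}

\begin{proof}
By Maurey's argument, the averages of $M=t_j^{-2}$ vectors from $\{0,\pm e_1,\dots,\pm e_D\}$ cover
$W$ at radius $t_j$: an average of $M$ independent such vectors with mean $w$ has mean squared
error at most $1/M$. Thus
\[
H_j\le\log\binom{2D+M}{M}\lesssim
\min\Big\{t_j^{-2}\log(2+Dt_j^2),\ D\log\Big(2+\frac1{Dt_j^2}\Big)\Big\}.
\]
If $D\le q$, take $J=\infty$. Splitting the sum at $t_j=D^{-1/2}$ gives $\Gamma\lesssim\sqrt D$, as
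required.

If $D>q$, put $L=\log(eD/q)$. We must achieve $\Gamma\lesssim\sqrt{qL}$. Let $J\ge0$ be least with
$t_J\le\sqrt{L/q}$. The first sum in $\Gamma$ vanishes if $J=0$. Otherwise it is
$O(t_J^{-1}\log(2+Dt_J^2))=O(\sqrt{qL})$.

Let $s_j=t_j/(8\sqrt q)$ and $\alpha=e^{-L}$. Under $\pi_j$ let the coordinates be independent, each
$N(0,s_j^2)$ with probability $1-\alpha$ and centered Cauchy with scale $s_j$ with probability
$\alpha$. Put $y=|w_i|/s_j$. The divergence of $N(w_i,s_j^2)$ from the first component is $y^2/2$.
Its divergence from the second is
\[
\log\pi-\tfrac12\log(2\pi e)+\E\log(1+(y+G)^2)\le\log(2+y^2).
\]
So its divergence from the mixture is at most $2\alpha+\min\{y^2,L+\log(2+y^2)\}$. The terms
$2\alpha$ contribute at most $4\alpha Dt_J\lesssim\sqrt{qL}$ to $\Gamma$. For $w_i\ne0$ we have
$t_j=8\sqrt q|w_i|/y$, and $y$ doubles from each level to the next. The remaining contribution of
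coordinate $i$ is therefore
\[
8\sqrt q\,|w_i|\sum_y\min\Big\{y,\frac{L+\log(2+y^2)}y\Big\}\lesssim\sqrt{qL}\,|w_i|,
\]
by splitting at $y=\sqrt L$. Sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramp} for $p=1$]
Let $D_0=\lceil k^5\rceil$. If $D\le D_0+1$, the bound of Lemma~\ref{lem:l1} is $O(\Lambda_1(D,k))$
and we are done. For larger $D$ we may assume $m\ge k\eps^{-2}(\log k+u)$.

Order the coordinates so that $a_i=Pv_i^2$ is nonincreasing. Then $\sum a_i\le1$ and $a_i\le1/i$. Let
$\bar w$ keep the first $D_0$ coordinates of $w$, and put $h_w=(w\cdot v)_+-(\bar w\cdot v)_+$. Then
\[
|h_w|\le\sum_{i>D_0}|w_i||v_i|\le1,\qquad (Ph_w^2)^{1/2}\le D_0^{-1/2}\le k^{-5/2}.
\]
The case already proved handles $(\bar w\cdot v)_+$, whose mean is at most $P(w\cdot v)_++1/k$. It
remains to show that $\sup_w|\Delta h_w|\lesssim\eps/k$.

Suppose $m<k^4$. Then $\eps\ge k^{-3/2}$, so $P|h_w|\le D_0^{-1/2}\le\eps/k$. Split the coordinates
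$i>D_0$ greedily into at most $D_0+1$ sets $I$ with $\sum_{i\in I}a_i\le2/D_0$.
Lemma~\ref{lem:pb} with $\eta=1$, applied to the functions $\norm{v_I}_2$, gives
\[
P_m|h_w|\le\max_IP_m\norm{v_I}_2\le2\sqrt{2/D_0}+\frac{\log(D_0+1)+u}m\lesssim\eps/k .
\]

Suppose $m\ge k^4$. At most $t^{-2}$ coordinates have $P_mv_i^2\ge t^2$, so the class
$\{0,\pm v_i\}$ has $L_2(P_m)$ covering numbers at most $3t^{-2}$. By the fact on convex hulls, the
class $\{w\cdot v:w\in B_1^D\}$ has log covering numbers $O(1/t)$, and hence so does $\{h_w\}$. The
latter class has $L_2(P_m)$ radius at most $\varrho=\max_{i>D_0}(P_mv_i^2)^{1/2}$, and
\[
\E\varrho^4\le\sum_{i>D_0}(a_i^2+a_i/m)\le1/D_0+1/m\le2k^{-4}.
\]
Symmetrization and Dudley's entropy integral give
$\E\sup|\Delta h_w|\lesssim m^{-1/2}\,\E\sqrt\varrho\lesssim(km)^{-1/2}\le\eps/k$. Concentration adds
$O(\sqrt{u/(D_0m)}+u/m)=O(\eps/k)$.
\end{proof}

\subsection{Logistic Regression with the 2-Norm Squared}

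\begin{lemma}\label{lem:logistic}
In group (C) with $k\ge16$, a uniform sample of size $m\ge Ck\eps^{-2}(\log\log k+u/\log k)$ is an
$\eps$-coreset with probability at least $1-e^{-u}$.
\end{lemma}

\begin{proof}
We apply the Gaussian part of the chain to $\ell$ itself. As before assume $\norm x_2=1$, and assume
that $\eps$ is below a small constant. We use $0\le\ell''\le\ell'\le\min\{1,\ell\}$, which implies
$\ell(z+y)\le e^{|y|}\ell(z)$. For $j\in\mathbb Z$ now put
\begin{gather*}
s_j=2^j,\qquad q_j=\log(k(1+s_j^2)),\qquad t_j=8s_j\min\{s_j,\sqrt{q_j}\},\\
\phi_j(z)=\E\ell(z-t_j+s_jG),\qquad\psi_j(y)=\ell(y-t_j)-\E\ell(y-t_{j+1}+\sqrt3s_jG).
\end{gather*}
Then $2\le t_{j+1}/t_j\le4$ and $\E\psi_j(z+s_jG)=\phi_j(z)-\phi_{j+1}(z)$. We claim that
\begin{equation}\label{eq:tail}
\phi_j(z)\le2e^{-t_j/4}\min\{1,\ell(z)\}+2^{-j}/k\qquad(j\ge0,\ z\le t_j/2).
\end{equation}
If $t_j=8s_j^2$, this follows from $\phi_j(z)\le e^{z-15t_j/16}$ and
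$e^z\le2e^{z_+}\min\{1,\ell(z)\}$. Otherwise $t_j=8s_j\sqrt{q_j}\ge8q_j$. Then
$\ell(y)\le e^{-t_j/4}+(y+t_j/4)_+$ gives $\phi_j(z)\le(1+s_j)e^{-2q_j}\le2^{-j}/k$.

For $j\ge0$ we have $|\psi_j|\lesssim t_j$. Separating the terms with $t_j<2z$, as in
\eqref{eq:abs}, and using \eqref{eq:tail} for the others,
\[
\sum_{j\ge0}\E|\psi_j(z+s_jG)|\lesssim\ell(z)+1/k .
\]
For $j<0$, Taylor's formula bounds both $|\psi_j(y)|$ and $|\phi_j(y)-\ell(y)|$ by
$O(s_j^2\min\{1,\ell(y)\})$. In particular $\E|\psi_j(z+s_jG)|\lesssim s_j^2\ell(z)$.

Let $j_0<0$ be least with $s_{j_0}\ge\eps$. For each $j\ge j_0$ apply Lemma~\ref{lem:pb} to
$\psi_j(\omega\cdot x)$, with $\pi=N(0,s_j^2I)$, with $\eta=\eps\max\{1,s_j^{-1/2}\}$, and with
$u+|j|$ in place of $u$. Given $\beta$, use $\rho=N(\beta,s_j^2I)$, whose divergence is
$\norm\beta_2^2/(2s_j^2)$. Let $B=\max\{\norm\beta_2,\log k\}$, and let $J$ be least with
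$t_J\ge8B$. Then $1\le J\le t_J\le32B$. Below, all functions are evaluated at $\beta\cdot x$.
Summing over $j_0\le j<J$, and using $\sum_{j\ge0}t_j/s_j^2\lesssim\log\log k$, we get
\[
|\Delta(\phi_{j_0}-\phi_J)|\lesssim\eps(P\ell+1/k)+\frac{B^2\log\log k+Bu}{\eps m}
\lesssim\eps(P\ell+B^2/k).
\]

Two end terms remain. For every $J$ with $t_J\ge8\log k$, inequality \eqref{eq:tail} gives
$0\le\phi_J'\le\phi_J\le2/k$ on $[-t_J/2,t_J/2]$. Contraction and concentration, with $u+J$ in place
of $u$, give $|\Delta\phi_J|\lesssim\eps t_J/k$ for all such $J$ and all $\norm\beta_2\le t_J/2$. At
the other end, $|\Delta(\ell-\phi_{j_0})|\lesssim\eps^2(P\ell+P_m\ell)\le\eps^2(2P\ell+|\Delta\ell|)$.
Adding the three bounds and absorbing the multiple of $\eps^2|\Delta\ell|$ yields
$|\Delta\ell|\lesssim\eps(P\ell+B^2/k)$. This is $O(\eps f(\beta))$ by \eqref{eq:logistic}. The total
failure probability is $O(e^{-u})$.
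\end{proof}

\section{Uniform Sampling Lower Bound}\label{sec:lbuniform}

\begin{theorem}\label{thm:lb}
Let $d\ge1$ and $k\ge16$, and let $\eps,\delta$ be below a small absolute constant. For each of the
six problems there are an instance in $\R^d$ with $n/\lambda=k$ and a number
\[
m\ge\frac{ck}{\eps^2}\cdot
\begin{cases}
\Lambda_2(d,k)+\log\frac1\delta&\text{in group (A)},\\
\Lambda_1(d,k)+\log\frac1\delta&\text{in group (B)},\\
\big(\min\{d,\log k\}+\log\frac1\delta\big)/\log k&\text{in group (C)},
\end{cases}
\]
such that a uniform sample of size $m$ fails to be an $\eps$-coreset with probability greater than
$\delta$.
\end{theorem}

All our instances have $R=1$, labels $-1$ and $\lambda=n/k$. Repeating every point equally often
makes $n$ as large as desired without changing $P$. Apart from a two-point instance, their points
have the form $x=(z,1)/\sqrt2$ with $z\in B_2^{d-1}$, and we specify only $z$.

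\begin{observation}\label{obs:ramp}
Let $U$ be an $\eps$-coreset of such an instance. Put $p=2$ in group (A) and $p=1$ in group (B). If
$\norm\theta_2\le1$ and $|b|\le1$, then $h=(\theta\cdot z-b)_+$ satisfies
$|(U-P)h|\lesssim\eps\big(Ph+(1+\norm\theta_p)/k\big)$.
\end{observation}
\begin{proof}
As noted in \cite{CIMPS}, the hypothesis $\beta=0$ shows that the mass of $U$ is within $\eps$ of 1.
Hence $|(U-P)\ell(\beta\cdot x)|\le2\eps f(\beta)$ for all $\beta$. For SVM take
$\beta=\sqrt2(\theta,-b-1)$. For logistic regression take $\beta=T\sqrt2(\theta,-b)$, divide by $T$,
and let $T\to\infty$.
\end{proof}

An \emph{$N$-code} is a set of $N$ unit vectors whose pairwise inner products are at most $1/2$ in
absolute value. Random sign vectors give one in dimension $\lceil C\log2N\rceil$. Given
$0<\eta\le1/2$, call an atom of $P$ of mass $\mu\le1/2$ \emph{oversampled} if its mass under $P_m$ is
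at least $(1+\eta)\mu$. The reverse Chernoff bound of Klein and Young~\cite{KY} says that this has
probability at least $e^{-9\eta^2\mu m}$, provided that $\eta^2\mu m\ge3$.

\begin{lemma}\label{lem:over}
Suppose $P$ has $s$ disjoint blocks of $N\ge N_0=e^{72}$ atoms, each atom of mass $\mu$. Let
$m=\lfloor\log N/(18\eta^2\mu)\rfloor$. With probability at least $1/2$, at least half of the blocks
contain an oversampled atom.
\end{lemma}
\begin{proof}
Each atom is oversampled with probability at least $N^{-1/2}$. Multinomial counts satisfy
$\Pr[M_i\le a_i\text{ for all }i]\le\prod_i\Pr[M_i\le a_i]$ \cite{Mal}. So a block has no oversampled
atom with probability at most $e^{-\sqrt N}\le1/4$. Apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
It suffices to obtain the two summands separately. We always take $\eta$ to be a sufficiently large
constant multiple of $\eps$.

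\emph{The confidence term.} On a line, put mass $\mu$ at $1$ and mass $1-\mu$ at $-1$. Here
$\mu=1/\lceil k\rceil$ in groups (A) and (B), and $\mu=1/\lceil k/\log k\rceil$ in group (C). Take
$\beta=1$ for SVM and $\beta=\log k$ for logistic regression. In every case
$\ell(\beta)-\ell(-\beta)\ge\beta$ and $f(\beta)\lesssim\mu\beta$. So the sample fails if the atom at
$1$ is oversampled. For $m=\lfloor u/(10\eta^2\mu)\rfloor$ this has probability at least
$e^{-0.9u}>\delta$.

If $d$ or $k$ is bounded, the other summand is at most a constant multiple of this one. So assume
that both exceed a large constant.

\emph{Group (A).} We may assume $d\le k^2$, since $\Lambda_2\asymp k$ from there on. Put
$L=\min\{d,\log(1+k^2/d)\}$, so that $\Lambda_2=\sqrt{dL}$. Let $N=\lceil N_0e^{cL}\rceil$ for a small
$c\le1/2$. Then $\R^{d-1}$ contains $s\asymp d/L$ mutually orthogonal copies of an $N$-code, which
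form the blocks. Since $N\lesssim k/\sqrt d$ and $s\le d$, we have $sN\lesssim k\sqrt s$. Add copies
of $z=0$ to reach $n=\max\{sN,\lceil k\sqrt s\rceil\}$ points. Each code vector has mass
$\mu\asymp1/(k\sqrt s)$.

On the event of Lemma~\ref{lem:over}, choose a set $A$ of at least $s/2$ oversampled atoms from
distinct blocks. Let $\theta=s^{-1/2}\sum_{z\in A}z$ and $b=1/(2\sqrt s)$. Then
$h=(\theta\cdot z-b)_+$ equals $1/(2\sqrt s)$ on $A$ and vanishes elsewhere. So
$\Delta h\ge\eta\mu\sqrt s/4$, while $Ph+1/k\lesssim\mu\sqrt s$. By Observation~\ref{obs:ramp} the
sample is not a coreset. Its size is $m\asymp k\sqrt s\log N/\eps^2\asymp k\sqrt{dL}/\eps^2$.

\emph{Group (B).} We may assume $d\le k$. Put $q=\log k$, $L=\log(e+d/q)$ and
$a=\lceil c\min\{d,q/L\}\rceil$ for a small $c$. Since $L\lesssim q$, we have $a\asymp\min\{d,q/L\}$.
There are at least $((d-1)/(4a))^{a/2}$ subsets of $[d-1]$ of size $a$ whose pairwise intersections
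are smaller than $a/2$ \cite[Lemma 10.12]{FR}. So we can choose $N\le\sqrt k$ of them with
$\log N\gtrsim\min\{d,q\}$. Their indicator vectors, divided by $\sqrt a$, form an $N$-code, which is
our only block. Add copies of $0$ to reach $n=\lceil k/\sqrt a\rceil$ points, and let $\mu=1/n$.

Let $\theta$ be an oversampled code vector and $b=1/2$. Then $\Delta h\ge\eta\mu/2$, while
$Ph+(1+\norm\theta_1)/k\lesssim\mu$. By Lemma~\ref{lem:over} and Observation~\ref{obs:ramp}, the
sample fails with probability at least $1/2$ at a size
$m\gtrsim k\min\{d,q\}/(\sqrt a\,\eps^2)\asymp k\Lambda_1/\eps^2$.

\emph{Group (C).} Take one $N$-code with $N\le\sqrt k$ and $\log N\asymp\min\{d,\log k\}$. Add copies
of $0$ to reach $n=\lceil k/\log k\rceil$ points, and let $\mu=1/n$. Let $z^*$ be the code vector whose
mass changes most under sampling, and let $\xi$ be the absolute change. On the event of
Lemma~\ref{lem:over}, $\xi\ge\eta\mu$. The hypothesis $\beta=8\sqrt2\,(\log k)(z^*,-3/4)$ has loss
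$\ell(2\log k)$ at $z^*$ and at most $k^{-2}$ elsewhere. Hence $f(\beta)\lesssim\mu\log k$, while
\[
|\Delta\ell(\beta\cdot x)|\ge\xi(2\log k-2Nk^{-2})\ge\eta\mu\log k .
\]
So the sample fails at a size $m\asymp k\min\{d,\log k\}/(\eps^2\log k)$.
\end{proof}

The construction for group (A) also shows that the scaling condition alone does not imply
Theorem~\ref{thm:general}. The step loss $\ell(z)=\mathbf 1[z>-1]$ and the 2-norm satisfy it with
$\sigma=\tau=1/2$. For large $k$ and $d\ge C\log k$, take $N=\lceil k\rceil$, $s\asymp d/\log k$ and
$\mu=1/(sN)$. The hypothesis $\sqrt2(\theta,-b-1)$ has loss $\mathbf 1_A$ and cost $O(s\mu)$, and its
sampling error is at least $\eta s\mu/2$. So a sample of size $\Theta(dk/\eps^2)$ fails with
probability at least $1/2$.

\section{General Lower Bound on Coreset Size}\label{sec:lbgeneral}

We now allow any choice of points and weights.

\begin{theorem}\label{thm:lbgeneral}
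Let $k\ge16$, let $\eps$ be below a small absolute constant, and let $d\ge C\log(k/\eps)$. For each
problem in group (A) there is an instance in $\R^d$ with $n/\lambda=k$ on which every $\eps$-coreset
has size
\[
\Omega\bigg(\frac{k\,\min\{k,\sqrt{d/\log(k/\eps)}\}}{\eps^2\log^{5/2}(1/\eps)}\bigg).
\]
\end{theorem}

The idea is to replace each atom of the previous instance by a cluster that cannot be thinned. The
next lemma shows that a code is such a cluster.

\begin{lemma}\label{lem:cluster}
Let $T\ge2$, and let $v_1,\dots,v_T$ be a $T$-code in dimension $M\lesssim\log T$. For every
$\gamma\in\R^T$ there is a unit vector $\theta$ with
$|\sum_l\gamma_l(\theta\cdot v_l)_+|\gtrsim\norm\gamma_2/\log^{5/4}T$.
\end{lemma}
\begin{proof}
For $g\sim N(0,I_M)$ and unit vectors $v,v'$, we have
$\E(g\cdot v)_+(g\cdot v')_+=\Phi(v\cdot v')$, where
$\Phi(t)=\frac1{2\pi}(\sqrt{1-t^2}+t(\pi-\arccos t))$ \cite{CS}. Here $\Phi(0),\Phi'(0)>0$ and
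$\Phi''(t)=\frac1{2\pi}(1-t^2)^{-1/2}$. So $\Phi(t)=\sum_ja_jt^j$ on $[-1,1]$, with all $a_j\ge0$ and
$a_j\asymp j^{-5/2}$ for even $j\ge2$. Each matrix $((v_l\cdot v_{l'})^j)_{l,l'}$ is positive
semidefinite. For $j\ge\log_2(2T)$ its eigenvalues are at least $1/2$, by diagonal dominance. Thus
\[
\E\Big(\sum_l\gamma_l(g\cdot v_l)_+\Big)^2\ge\frac{\norm\gamma_2^2}2\sum_{j\ge\log_2(2T)}a_j
\gtrsim\frac{\norm\gamma_2^2}{\log^{3/2}T}.
\]
The lemma follows by homogeneity, since $\E\norm g_2^2=M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbgeneral}]
For a small constant $c$, put
\[
s=\Big\lfloor\min\Big\{k^2,\frac{cd}{\log(k/\eps)}\Big\}\Big\rfloor,\qquad
N=\Big\lfloor\frac k{\sqrt s}\Big\rfloor,\qquad
T=\Big\lfloor\frac c{\eps^2\log^{5/2}(1/\eps)}\Big\rfloor .
\]
Our assumptions ensure $s,N\ge1$ and $T\ge2$. Take an $N$-code $\zeta_1,\dots,\zeta_N$ and a $T$-code
$v_1,\dots,v_T$. A block consists of the $NT$ vectors $(\zeta_i,v_l)/\sqrt2$, and those with the same
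$i$ form a cluster. A block needs $O(\log(k/\eps))$ dimensions, so $s$ orthogonal blocks fit in
$\R^{d-1}$. These $n=sNT$ vectors $z$ are the instance.

Suppose an $\eps$-coreset $U$ has at most $n/4$ points. At least $s/2$ blocks contain at most $NT/2$
of them. Each such block $j$ has a cluster $i_j$ of which $U$ misses at least half. Let
$\gamma^j\in\R^T$ list the masses of $U-P$ on this cluster, so that
$\norm{\gamma^j}_2\ge\sqrt{T/2}/n$. Let $\theta_j$ be given by Lemma~\ref{lem:cluster}. The sums
$\sum_l\gamma^j_l(\theta_j\cdot v_l)_+$ have a common sign on a set $A$ of at least $s/4$ blocks.

Let $\theta$ equal $(\zeta_{i_j},\theta_j/2)/\sqrt{2s}$ on each block $j\in A$ and zero on the other
blocks. Then $\norm\theta_2\le1$. With $b=1/(2\sqrt s)$, the function $h=(\theta\cdot z-b)_+$ equals
$(\theta_j\cdot v_l)_+/(4\sqrt s)$ on the chosen cluster of block $j\in A$. It vanishes at all other
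points, because $\zeta_{i_j}\cdot\zeta_i+\theta_j\cdot v_l/2\le1$ for $i\ne i_j$. Therefore
\[
|(U-P)h|\gtrsim\frac{\sqrt{sT}}{n\log^{5/4}T}=\frac1{N\sqrt s}\cdot\frac1{\sqrt T\log^{5/4}T},
\qquad Ph+\frac1k\lesssim\frac1{N\sqrt s}.
\]
Observation~\ref{obs:ramp} now gives $\eps\sqrt T\log^{5/4}T\gtrsim1$, which is false for small $c$.
So every $\eps$-coreset has more than $sNT/4\gtrsim k\sqrt s\,T$ points.
\end{proof}

\end{document}
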